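# Unbiased Residuals for Stochastic Linear Complementarity Problems with P Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the residual in the expected residual minimization (ERM) method can be chosen, independently of the distribution, so that the method always returns the expected value solution. We call such a residual unbiased. For a fixed P matrix $M$ and a random vector $q$, we prove that an unbiased residual exists if and only if $M$ can be symmetrized by a continuous nonlinear diagonal scaling. An equivalent condition is that, for every $q$, the solution is the unique minimizer of one fixed continuous function on the feasible set. These matrices form an open class that is closed under transposition, and the residual can be chosen so that the ERM problem is strongly convex after a bi-Lipschitz change of variables. The class contains every P matrix of order two. In order three it is described by two explicit inequalities, which some positive definite matrices violate. We also show that an NCP function can give an unbiased residual only for a diagonal matrix, and that ordinary diagonal symmetrizability is necessary and sufficient when each diagonal entry of the P matrix may vary separately.

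**Key words.** Stochastic linear complementarity problem, expected residual minimization, expected value method, P matrix, elicitability.

**AMS subject classifications.** 90C33, 90C15, 15B48

## 1 Introduction

The linear complementarity problem LCP$(M,q)$ asks for a vector $x\in R^n$ with

$$x\ge 0,\quad Mx+q\ge 0,\quad x^T(Mx+q)=0. \tag{1.1}$$

A vector satisfying the two inequalities is called feasible. Problem (1.1) has exactly one solution for every $q$ if and only if $M$ is a P matrix, that is, all its principal minors are positive. All coefficient matrices in this paper are P matrices. We denote the solution by $s(M,q)$, or by $s(q)$ when $M$ is fixed.

When $(M,q)$ is random, two deterministic formulations are in common use. The *expected value* (EV) method [13] returns $s(\mathbf E[M],\mathbf E[q])$. The *expected residual minimization* (ERM) method of Chen and Fukushima [2] solves

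$$\min_{x\ge 0}\ \mathbf E[r(x,M,q)] \tag{1.2}$$

with

$$r(x,M,q)=\sum_{i=1}^n\phi((Mx+q)_i,x_i)^2. \tag{1.3}$$

Here $\phi$ is an NCP function: $\phi(a,b)=0$ if and only if $a\ge0$, $b\ge0$, $ab=0$. Solvability and robustness of (1.2) are studied in [4, 8], and other residuals are used in [1, 3] to obtain convex models.

The paper [2] closes by asking which of the two methods is superior. We ask a prior question: *is the EV method itself an ERM method, for a suitable residual?* If so, the two methods differ only in how they measure the error in a scenario. If not, no such measure makes the EV solution best on average for all distributions.

Let $\mathcal M$ be a convex set of P matrices. A *residual* is any function $r:R^n_+\times\mathcal M\times R^n\to[0,\infty)$ that vanishes exactly when $x=s(M,q)$. We assume no continuity. We call $r$ *unbiased* if the EV solution solves (1.2) for every finitely supported distribution on $\mathcal M\times R^n$. Our main case is $\mathcal M=\{M\}$, where we write $r(x,q)$.

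If $M$ is symmetric, the optimality gap of the quadratic program associated with (1.1) is an unbiased residual. One might expect asymmetry to rule out such residuals. The following example shows that it does not.

**Example 1.** Let $a\in R$ and

$$M=\begin{pmatrix}1&a\\-a&1\end{pmatrix},\qquad g(x)=\tfrac12\|x\|^2e^{2a\vartheta(x)},$$

where $\vartheta(x)\in[0,\pi/2]$ is the polar angle of $x\in R^2_+$. Then $\nabla g(x)=e^{2a\vartheta(x)}M^Tx$. In the polar frame, the Hessian of $g$ is $e^{2a\vartheta}\left(\begin{smallmatrix}1&a\\a&1+2a^2\end{smallmatrix}\right)$, which is positive definite. By Lemma 2.2 below,

$$r(x,q)=g(s(q))+e^{2a\vartheta(x)}\left(\tfrac12\|x\|^2+q^Tx\right)$$

is an unbiased residual, however large $|a|$ is. In contrast, we will see that the positive definite matrix

$$\begin{pmatrix}1&a&-a\\-a&1&a\\a&-a&1\end{pmatrix} \tag{1.4}$$

has an unbiased residual if and only if $|a|<1$.

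Let $\operatorname{supp}x=\{i\mid x_i\ne0\}$. We call a map $Y:R^n_+\to R^n_+$ *support preserving* if $\operatorname{supp}Y(x)=\operatorname{supp}x$ for all $x$. We call a P matrix $M$ *hidden symmetric* if

$$M^TY(x)=\nabla g(x)\qquad\text{for all }x\in R^n_+ \tag{1.5}$$

for some continuous support preserving map $Y$ and some continuously differentiable function $g$. For $Y(x)=Dx$ with a constant positive diagonal matrix $D$, this says that $DM$ is symmetric.

Our main result is that a fixed P matrix has an unbiased residual if and only if it is hidden symmetric. We also show that these are exactly the P matrices for which $s(q)$ is, for all $q$, the unique minimizer of one continuous function on the feasible set. Two classes with this last property are well known. One consists of the symmetric positive definite matrices, where the function is quadratic. The other consists of the hidden Minkowski matrices studied by Mangasarian [15] and Pang [16], where it is linear.

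In statistical terms, our question is whether the EV solution is *elicitable* [12, 18]. Frongillo and Kash [10] characterize elicitable functionals by the existence of a convex function that is flat on their level sets. The two lemmas of Section 2 adapt that principle, but the principle does not say when such a function exists. To our knowledge, this has not been studied for complementarity problems, and it is the subject of Sections 3 and 4.

Section 2 describes all unbiased residuals for a fixed matrix, and treats NCP functions and random matrices. Section 3 proves the main theorem. Section 4 gives an explicit criterion for $n\le3$ and further examples. Section 5 contains final remarks.

We use the following facts about a P matrix $M$ [5].

- For each $u\ne0$ there is an $i$ with $u_i(Mu)_i>0$.
- There is a vector $d>0$ with $Md>0$.
- The map $s(\cdot)$ is piecewise linear and Lipschitz continuous.
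- The transpose, the principal submatrices $M_{SS}$ and the Schur complements $M/S:=M_{\bar S\bar S}-M_{\bar SS}M_{SS}^{-1}M_{S\bar S}$ are P matrices. Here $\bar S$ is the complement of the index set $S$, and $(M/S)^{-1}=(M^{-1})_{\bar S\bar S}$.

Note that $s(-Mx)=x$ for $x\ge0$. We write $e_i$ for the unit vectors, $\Delta$ for their convex hull, and $t^+=\max(t,0)$. The norm is Euclidean.

## 2 Structure of unbiased residuals

**Lemma 2.1** *Let $r$ be an unbiased residual. For each $x\ge0$, the difference $r(x,\xi)-r(0,\xi)$ is an affine function of $\xi=(M,q)\in\mathcal M\times R^n$.*

**Proof:** Let $\xi$ have a finitely supported distribution with mean $(\bar M,\bar q)$. Put $\xi^0=(\bar M,-\bar q)$ and $\xi^1=(\bar M,-\bar q-2\bar Mx)$. For $t\in[0,1]$, mix the distribution of $\xi$ with the point masses at $\xi^0$ and $\xi^1$, using weights $1/2$, $(1-t)/2$ and $t/2$. The mixture has mean $(\bar M,-t\bar Mx)$, so its EV solution is $tx$. Hence

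$$v(t):=\min_{z\ge0}\{\mathbf E[r(z,\xi)]+(1-t)r(z,\xi^0)+t\,r(z,\xi^1)\}$$

is attained at $z=tx$. With $\beta(t)=r(tx,\xi^1)-r(tx,\xi^0)$, this gives

$$v(t')\le v(t)+(t'-t)\beta(t)\qquad\text{for all }t,t'\in[0,1].$$

Thus $\beta$ is nonincreasing and $v(1)-v(0)=\int_0^1\beta(t)dt$, that is,

$$\mathbf E[r(x,\xi)-r(0,\xi)]=\int_0^1\beta(t)dt-r(x,\xi^1)+r(0,\xi^0).$$

The right-hand side depends on the distribution only through its mean. Comparison with the point mass at the mean proves the lemma. ∎

We call $g:R^n_+\to R$ an *objective* for $M$ if, for every $q$, the vector $s(q)$ is the unique minimizer of $g$ on the feasible set of LCP$(M,q)$.

**Lemma 2.2** *The unbiased residuals for a fixed $M$ are exactly the functions*

$$r(x,q)=g(s(q))-g(x)+Y(x)^T(Mx+q), \tag{2.1}$$

*where $Y$ is support preserving and*

$$g(z)>g(x)+Y(x)^TM(z-x)\qquad\text{for all distinct }x,z\in R^n_+. \tag{2.2}$$

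*Such a function $g$ is a continuous, strictly convex objective for $M$.*

**Proof:** Let $r$ be unbiased and put $G(q)=r(0,q)$. By Lemma 2.1, we can write

$$r(x,q)=G(q)+Y(x)^Tq+h(x).$$

Since $G=0$ on $R^n_+$ and $r\ge0$, we have $Y(x)\ge0$. Since $\min_xr(x,q)=0$, we have $G(q)=\max_x\{-Y(x)^Tq-h(x)\}$. So $G$ is convex, continuous and nonincreasing in each variable. Put $g(x)=G(-Mx)$. From $r(x,-Mx)=0$ we obtain

$$r(x,q)=G(q)-g(x)+Y(x)^T(Mx+q). \tag{2.3}$$

Take $q=-Mx+te_i$ with $t>0$. If $x_i=0$, then $0=r(x,q)\ge-g(x)+tY_i(x)$ for all $t$, so $Y_i(x)=0$. If $x_i>0$, then $0<r(x,q)\le tY_i(x)$. Thus $Y$ is support preserving. Setting $x=s(q)$ in (2.3) gives $G(q)=g(s(q))$, and hence (2.1). Inequality (2.2) is the statement $r(x,-Mz)>0$.

Conversely, let $g$ and $Y$ be as stated and put $z=s(q)$. Then (2.1) reads

$$r(x,q)=[g(z)-g(x)-Y(x)^TM(z-x)]+Y(x)^T(Mz+q), \tag{2.4}$$

which is positive for $x\ne z$ and zero for $x=z$. Moreover,

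$$\mathbf E[r(x,q)]=r(x,\mathbf E[q])+\mathbf E[g(s(q))]-g(s(\mathbf E[q])). \tag{2.5}$$

So $r$ is an unbiased residual.

Finally, $g(x)=g(0)+r(0,-Mx)$ is continuous by the first part, and strictly convex by (2.2). If $x\ne z=s(q)$ is feasible, then $g(x)-g(z)>Y(z)^TM(x-z)=Y(z)^T(Mx+q)\ge0$. ∎

By (2.5), the EV solution is in fact the only minimizer of an unbiased expected residual.

**Theorem 2.1** *Let $M$ be a fixed P matrix and $\phi$ any NCP function. If the residual (1.3) is unbiased, then $M$ is diagonal.*

**Proof:** Here $G(q)=\sum_i\phi(q_i,0)^2$, and $\phi(q_i,0)=0$ exactly when $q_i\ge0$. Let $x\ge0$, $q=-Mx$ and $q'=q-q_ie_i$. By (2.3),

$$0\le r(x,q')=-\phi(q_i,0)^2-q_iY_i(x).$$

Hence $(Mx)_i>0$ implies $x_i>0$, and $(Mx)_i<0$ implies $x_i=0$. Let $j\ne i$. Taking $x=e_j$ gives $M_{ij}\le0$. Taking $x=e_j+te_i$ and letting $t\downarrow0$ gives $M_{ij}\ge0$. ∎

**Theorem 2.2** *Let $\mathcal M$ be a convex set of P matrices that contains a matrix $M^0$ and the matrices $M^0+\varepsilon e_ie_i^T$, $i=1,\dots,n$, for some $\varepsilon>0$. An unbiased residual exists if and only if there is a positive diagonal matrix $D$ such that $DM$ is symmetric for all $M\in\mathcal M$. In particular, none exists if $n\ge2$ and $\mathcal M$ has nonempty interior.*

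**Proof:** Let $r$ be unbiased. By Lemma 2.1, the coefficient $Y(x)$ of $q$ in $r(x,M,q)-r(0,M,q)$ does not depend on $M$. By Lemma 2.2, for each $M\in\mathcal M$ the vector $M^TY(x)$ is a subgradient of a strictly convex function $g_M$. It therefore equals $\nabla g_M(x)$ almost everywhere.

Choose a smooth function $\psi\ge0$, $\psi\not\equiv0$, with compact support in the open orthant. Put $D=-\int Y(x)\nabla\psi(x)^Tdx$. Integration by parts gives

$$M^TD=\int g_M(x)\nabla^2\psi(x)dx.$$

This matrix is symmetric. Its diagonal is positive, because $g_M$ is strictly convex in each coordinate direction. Subtracting the identities for $M^0+\varepsilon e_ie_i^T$ and $M^0$ shows that $e_ie_i^TD$ is symmetric for every $i$. Hence $D$ is diagonal, and $M_{ii}D_{ii}>0$ gives $D_{ii}>0$.

Conversely, if $DM$ is symmetric, it is a symmetric P matrix and hence positive definite. Lemma 2.2 with $Y(x)=Dx$ and $g_M(x)=\frac12x^TDMx$ gives the residual

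$$r(x,M,q)=g_M(s(M,q))+\tfrac12x^TDMx+x^TDq.$$

Its expectation differs from $r(x,\mathbf E[M],\mathbf E[q])$ by a constant. ∎

## 3 Existence of unbiased residuals for a fixed matrix

For $x\in R^n$, let

$$T(x):=\{z\ge0\mid (Mz)_i\le(Mx)_i\ \text{ for all }i\in\operatorname{supp}z\}.$$

For $x\ge0$, we have $z\in T(x)$ if and only if there is a $q$ such that $x$ is feasible and $z=s(q)$. For the "only if" part, take $q=\max(-Mx,-Mz)$ componentwise. Thus $g$ is an objective if and only if

$$g(z)<g(x)\qquad\text{whenever }x\ge0,\ z\in T(x),\ z\ne x. \tag{3.1}$$

Since $0\in T(x)$, an objective has a strict minimum at the origin. We call an objective *polyhedral* if it is the maximum of finitely many linear functions. We need three more notions.

- A *regular potential* for $M$ is a strongly convex function $g$ on $R^n_+$, positively homogeneous of degree two and with Lipschitz continuous gradient, such that $Y=M^{-T}\nabla g$ is support preserving.
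- A *certificate* for $M$ is a finite set $V\subset R^n_+\setminus\{0\}$ such that, for every $x\in\Delta$, we have $\max_{v\in V}v^TMx>0$ and every maximizer $v$ satisfies $\operatorname{supp}v\subseteq\operatorname{supp}x$.
- Let $\Pi_S$ be the oblique projection given by $(\Pi_Sx)_S=M_{SS}^{-1}(Mx)_S$ and $(\Pi_Sx)_{\bar S}=0$, with $\Pi_\emptyset=0$. A *path* from $x^0$ is a finite sequence with $x^k=\Pi_{S_k}x^{k-1}\ge0$ for $k\ge1$, where the $S_k$ are index sets. Its *length* is $\sum_k\|x^k-x^{k-1}\|$.

The next three lemmas turn an objective that is merely continuous into a regular potential. The construction passes through the transposed matrix.

**Lemma 3.1** *If $M$ has a continuous objective, then $M^T$ has a certificate.*

**Proof:** Let $g$ be the objective. Choose $c$ with $g(0)<c<\min\{g(x)\mid x\ge0,\ \|x\|=1\}$, and put

$$B=\{x\ge0\mid \|x\|\le1,\ g(x)\le c\},\qquad \tau(y)=\max_{x\in B}y^TMx.$$

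The set $B$ is compact, lies in the open unit ball and contains small positive multiples of $d$. So $\tau$ is continuous and positive on $\Delta$.

Let $x\in B$ and $x_i>0$. For $t>0$, put $z=s(-Mx+te_i)$. The vector $x$ is feasible for this problem but does not solve it, so $g(z)<c$. For small $t$, continuity of $s$ gives $\|z\|<1$. Hence $x'=z+\varepsilon d\in B$ for small $\varepsilon>0$, and

$$(Mx')_j>(Mz)_j\ge(Mx)_j\qquad\text{for all }j\ne i.$$

It follows that $y^TMx<\tau(y)$ for all $y\in\Delta$ with $y_i=0$. By compactness, each $x\in B$ therefore has a number $\lambda_x>1$ such that

$$\lambda_x\,y^TMx<\tau(y)\qquad\text{for all }y\in\Delta\text{ with }\operatorname{supp}x\not\subseteq\operatorname{supp}y. \tag{3.2}$$

The relatively open sets $\{y\in\Delta\mid\lambda_x\,y^TMx>\tau(y)\}$, $x\in B\setminus\{0\}$, cover $\Delta$. Take a finite subcover, and let $V$ consist of the corresponding vectors $\lambda_xx$. Then $\max_{v\in V}y^TMv>\tau(y)>0$ on $\Delta$. By (3.2), every maximizer has its support in $\operatorname{supp}y$. ∎

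**Lemma 3.2** *If $M^T$ has a certificate, then $M$ and all its Schur complements have polyhedral objectives.*

**Proof:** Let $V$ be the certificate, and put

$$Q=\{y\ge0\mid y^TMv\le1\text{ for all }v\in V\},\qquad g(x)=\max_{y\in Q}y^TMx.$$

The set $Q$ is bounded, so $g$ is a maximum of finitely many linear functions. Let $x\ge0$, $x\ne0$ and $S=\operatorname{supp}x$. Some component of $Mx$ is positive, so $g(x)>0$.

We first show that *every maximizer $y$ for $g(x)$ satisfies $S\subseteq\operatorname{supp}y$.* By linear programming duality, there is a nonnegative combination $\hat x$ of those $v\in V$ with $y^TMv=1$ such that

$$M\hat x-Mx\ge0,\qquad y^T(M\hat x-Mx)=0.$$

The certificate property gives $\operatorname{supp}\hat x\subseteq\operatorname{supp}y$. Hence $\hat x$ solves LCP$(M,-Mx)$. So $\hat x=x$, and the assertion follows.

Next we show that *some maximizer has support exactly $S$.* Let $y$ be a maximizer. Define $y'$ by $y'_{\bar S}=0$ and $y'_S=s(M_{SS}^T,-(M^Ty)_S)$. Then $M^Ty'\ge M^Ty$ on $S$, with equality on $\operatorname{supp}y'$. Thus $y'^TMx\ge y^TMx>0$. If $v\in V$ maximizes $y'^TMv$, then $\operatorname{supp}v\subseteq\operatorname{supp}y'$, and so $y'^TMv=y^TMv\le1$. Therefore $y'$ lies in $Q$ and is a maximizer. By the first assertion, its support is $S$.

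We now verify (3.1). The case $z=0$ is already settled. Let $x\ge0$, $0\ne z\in T(x)$ and $S=\operatorname{supp}z$. Choose a maximizer $y$ for $g(z)$ with support $S$. Then

$$g(x)\ge y^TMx\ge y^TMz=g(z)>0.$$

If $g(x)=g(z)$, then $(Mx)_S=(Mz)_S$ and $y$ is a maximizer for $g(x)$. The first assertion gives $\operatorname{supp}x\subseteq S$, and so $x=z$. Thus $g$ is an objective.

Finally, let $S$ be any nonempty proper index set. For $u\in R^{\bar S}$, define $Lu\in R^n$ by $(Lu)_{\bar S}=u$ and $(MLu)_S=0$. Then $(MLu)_{\bar S}=(M/S)u$. Put $x^*=\sum_{i\in S}e_i$. For each $u\ge0$ and all small $t>0$,

$$x^*+tLu\ge0,\qquad g(x^*+tLu)=g(x^*)+t\hat g(u),$$

where $\hat g(u)$ is the maximum at $Lu$ of the linear pieces of $g$ that are active at $x^*$. If $u'\in T(u)$ with respect to $M/S$, then $x^*+tLu'\in T(x^*+tLu)$ with respect to $M$ for small $t$. Hence $\hat g$ satisfies (3.1) for $M/S$. ∎

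**Lemma 3.3** *Suppose that $M$ has a certificate and that $M/S$ has a regular potential $g^S$ for every nonempty proper index set $S$. Then $M$ has a regular potential.*

**Proof:** Let $V$ be the certificate and $\sigma(x)=\max_{v\in V}v^TMx$. The ratio $\sigma(x)/\|x\|$ is bounded below by a positive constant on $R^n_+\setminus\{0\}$. By compactness and homogeneity, there is a $\delta\in(0,1/2)$ such that, for $x\ge0$ and $v\in V$,

$$((v^TMx)^+)^2>(1-2\delta)\sigma(x)^2\quad\Longrightarrow\quad\operatorname{supp}v\subseteq\operatorname{supp}x. \tag{3.3}$$

For $v\in V$ with support $S$, define

$$g_v(x)=((v^TMx)^+)^2+\varepsilon\left[\|(Mx)_S\|^2+g^S(x_{\bar S})\right],$$

omitting $g^S$ if $\bar S=\emptyset$. The linear map $x\mapsto((Mx)_S,x_{\bar S})$ is invertible. Hence $g_v$ is strongly convex on $R^n_+$ and positive away from the origin. It is also homogeneous of degree two and has a Lipschitz continuous gradient.

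Put $Y^v=M^{-T}\nabla g_v$ and $Y^S=(M/S)^{-T}\nabla g^S$. Using $(M^{-1})_{\bar S\bar S}=(M/S)^{-1}$, we find

$$Y^v_i(x)=\begin{cases}2(v^TMx)^+v_i+O(\varepsilon\|x\|)&i\in S\\ \varepsilon Y^S_i(x_{\bar S})&i\notin S.\end{cases} \tag{3.4}$$

Call $v$ *active* at $x\ne0$ if $g_v(x)>(1-\delta)\max_{u\in V}g_u(x)$. Take $\varepsilon>0$ so small that the second term of each $g_v(x)$ is at most $\delta\sigma(x)^2$. Then an active $v$ satisfies the hypothesis of (3.3). So $x_S>0$ and $v^TMx>\sqrt{1-2\delta}\,\sigma(x)$. After decreasing $\varepsilon$ once more, independently of $x$, (3.4) gives

$$Y^v(x)\ge0\ \text{ and }\ \operatorname{supp}Y^v(x)=\operatorname{supp}x\qquad\text{whenever }v\text{ is active at }x. \tag{3.5}$$

We join the functions $g_v$ by a smoothed maximum. Let $\theta(t)=((t-1+\delta)^+/\delta)^3$. For a positive vector $t=(t_v)_{v\in V}$, define $\Lambda(t)>0$ by

$$\sum_{v\in V}\theta(t_v/\Lambda(t))=1.$$

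This is the gauge of the convex set $\{t\mid\sum_v\theta(t_v)\le1\}$, so $\Lambda$ is convex and homogeneous of degree one. Since $\theta(1)=1$, we have $\Lambda(t)\ge\max_vt_v$. By the implicit function theorem, $\Lambda$ is twice continuously differentiable, and

$$\partial_v\Lambda=\frac{\theta'(t_v/\Lambda)}{\sum_u(t_u/\Lambda)\theta'(t_u/\Lambda)}.$$

Thus $\partial_v\Lambda\ge0$ and $\sum_v\partial_v\Lambda\ge1$. Moreover, $\partial_v\Lambda>0$ only if $t_v>(1-\delta)\max_ut_u$.

Put $g(x)=\Lambda((g_v(x))_{v\in V})$ for $x\ne0$, and $g(0)=0$. Then $g$ is homogeneous of degree two. Its gradient is homogeneous of degree one and locally Lipschitz continuous away from the origin, hence Lipschitz continuous on $R^n_+$. The map $M^{-T}\nabla g=\sum_v(\partial_v\Lambda)Y^v$ involves only active $v$, so it is support preserving by (3.5).

Let $\mu>0$ be a common modulus of strong convexity of the $g_v$. For nonzero $x,z\ge0$, convexity of $\Lambda$ gives

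$$g(z)-g(x)\ge\sum_v(\partial_v\Lambda)(g_v(z)-g_v(x))\ge\nabla g(x)^T(z-x)+\frac\mu2\|z-x\|^2,$$

where $\partial_v\Lambda$ is evaluated at $(g_u(x))_{u\in V}$. By continuity, $g$ is strongly convex on all of $R^n_+$. ∎

The sets $T(x)$ need not be convex. The following reciprocity between $M$ and $M^T$ shows that maximizing over them still produces convex functions.

**Lemma 3.4** *For all $x,p\in R^n$,*

$$\max_{z\in T(x)}p^Tz=\max\{y^TMx\mid y\ge0,\ (M^Ty)_i\le p_i\text{ for all }i\in\operatorname{supp}y\}. \tag{3.6}$$

*If $f:R^n\to R$ is sublinear, then so is $x\mapsto\max_{z\in T(x)}\{\|z-x\|+f(z)\}$, and this maximum is attained at a point of the form $\Pi_Sx\ge0$.*

**Proof:** The set $T(x)=\{z\ge0\mid z_i(M(z-x))_i\le0\text{ for all }i\}$ is closed. It is bounded, since otherwise a normalized limit would give $u\ne0$ with $u_i(Mu)_i\le0$ for all $i$.

Let $z$ be an extreme point of the convex hull of $T(x)$. Then $z\in T(x)$. Put $S=\operatorname{supp}z$, and for $i\in S$ let $u^i$ be $M_{SS}^{-1}e_i$ extended by zeros. For small $t>0$ we have $z-tu^i\in T(x)$. If $(Mz)_i<(Mx)_i$, we also have $z+tu^i\in T(x)$, which contradicts extremality. Hence $z=\Pi_Sx$.

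Choose such a $z$ that maximizes $p^Tz$. Then $p^Tu^i\ge0$ for $i\in S$. So the vector $y$ with $y_S=M_{SS}^{-T}p_S$ and $y_{\bar S}=0$ is admissible on the right of (3.6), and $y^TMx=p^Tz$. This proves "$\le$". Replacing $(M,x,p)$ by $(M^T,M^{-T}p,Mx)$ proves "$\ge$".

By (3.6), $\max_{z\in T(x)}p^Tz$ is sublinear in $x$. Write $f(z)=\max_{p\in K}p^Tz$ with $K$ compact. Then

$$\max_{z\in T(x)}\{\|z-x\|+f(z)\}=\max_{\|u\|\le1,\ p\in K}\Big\{\max_{z\in T(x)}(u+p)^Tz-u^Tx\Big\}$$

is sublinear too. The function maximized on the left is convex in $z$, so its maximum is attained at an extreme point. ∎

**Theorem 3.1** *For a P matrix $M$, the following statements are equivalent.*

1. *$M$ has an unbiased residual.*
2. *$M$ is hidden symmetric.*
3. *$M$ has a regular potential.*
4. *$M$ has a continuous objective.*
5. *$M$ has a polyhedral objective.*
6. *$M$ has a certificate.*
7. *The lengths of the paths from $e_1,\dots,e_n$ have a common finite bound.*

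*The P matrices with these properties form an open subset of $R^{n\times n}$ that is closed under transposition.*

**Proof:** Lemma 2.2 gives $3\Rightarrow1\Rightarrow4$. Lemmas 3.1 and 3.2 give $4\Rightarrow5$. The implications $3\Rightarrow2$ and $5\Rightarrow4$ are trivial.

To prove $2\Rightarrow4$, let $g$ and $Y$ satisfy (1.5). Let $x\ne s(q)$ be feasible and $w=Mx+q$. The curve $z(t)=s(-Mx+tw)$, $0\le t\le1$, is piecewise affine and joins $x$ to $s(q)$. On each open interval where it is affine, its support is constant, and $(Mz'(t))_i=-w_i$ for $i$ in this support. Therefore

$$\frac{d}{dt}g(z(t))=Y(z(t))^TMz'(t)=-Y(z(t))^Tw\le0.$$

The derivative is negative near $t=0$, because $x^Tw>0$. Hence $g(s(q))<g(x)$.

Next we show by induction on $n$ that statement 4 for $M$ implies statement 3 for $M^T$. By Lemma 3.1, $M^T$ has a certificate. By Lemma 3.2, $M/S$ satisfies statement 4 for every nonempty proper $S$. By the induction hypothesis, $M^T/S=(M/S)^T$ has a regular potential. (For $n=1$ there is no such $S$.) Lemma 3.3 now applies to $M^T$ and completes the induction.

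Since $3\Rightarrow4$, we can apply this result a second time, to $M^T$, and obtain $4\Rightarrow3$ for $M$. So statements 1–5 are equivalent and invariant under transposition. By Lemmas 3.1 and 3.2, statement 6 for $M$ is equivalent to statement 4 for $M^T$, and hence to statements 1–5.

To prove $5\Rightarrow7$, let $g$ be a polyhedral objective. For each $S$ and each linear piece $p^Tx$ of $g$, consider the polyhedral cone $\{x\ge0\mid\Pi_Sx\ge0,\ g(x)=p^Tx\}$. On this cone $\Pi_Sx\in T(x)$, and the function

$$g(\Pi_Sx)+c\|\Pi_Sx-x\|-p^Tx$$

is sublinear for $c>0$. By (3.1), for small $c$ it is nonpositive at the finitely many generators of the cone, hence on the whole cone. There are finitely many such cones, so one $c>0$ serves for all of them. Summing along a path from $e_j$ and using $g\ge0$ bounds its length by $g(e_j)/c$.

To prove $7\Rightarrow4$, let $C$ be the bound. Define functions on $R^n$ by $f_0=0$ and

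$$f_{k+1}(x)=\max_{z\in T(x)}\{\|z-x\|+f_k(z)\}.$$

The sequence $f_k$ is nondecreasing. By Lemma 3.4, $f_k$ is sublinear and $f_k(x)$ is the length of some path from $x$. Hence $f_k(x)\le\sum_jx_jf_k(e_j)\le C\sum_jx_j$ for $x\ge0$. Since $T(x)$ is a compact subset of $R^n_+$, the recursion then bounds $\{f_k(x)\}$ for every $x\in R^n$. The limit $f$ is finite and sublinear on $R^n$, hence continuous. It satisfies $f(x)\ge\|z-x\|+f(z)$ for $z\in T(x)$, which implies (3.1).

Finally, the definition of a certificate consists of finitely many strict inequalities, each required on a compact subset of $\Delta$. So a certificate for $M$ is also one for all nearby matrices. Since the P matrices form an open set, openness follows. ∎

An unbiased residual was not required to have any regularity. The next theorem shows that, if one exists, then there is one that gives an error bound and has no local minimizers other than the EV solution.

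**Theorem 3.2** *Let $M$ be hidden symmetric, let $g$ be a regular potential, and define $r$ by (2.1) with $Y=M^{-T}\nabla g$.*

1. *The residual $r$ is locally Lipschitz continuous, and there are $c,C>0$ such that*
$$c\|x-s(q)\|^2\le r(x,q)\le C(\|x\|^2+\|q\|^2)\qquad\text{for all }x\ge0,\ q\in R^n.$$
2. *The map $Y$ is a bi-Lipschitz bijection of $R^n_+$.*
3. *For every distribution with $\mathbf E[\|q\|^2]<\infty$, the EV solution is the unique solution of (1.2), and $\mathbf E[r(x,q)]$ is a strongly convex function of $y=Y(x)$.*

**Proof:** Let $\mu$ be a modulus of strong convexity of $g$. The lower bound with $c=\mu/2$ follows from (2.4). The rest of Part 1 follows from (2.1), since $s$, $Y$ and $\nabla g$ are Lipschitz continuous and vanish at the origin.

The map $\nabla g=M^TY$ is Lipschitz continuous and strongly monotone, so $Y$ is bi-Lipschitz onto its image. Given $y\ge0$, let $x$ minimize $g(x)-y^TMx$ on $R^n_+$. Then $w=M^T(Y(x)-y)$ satisfies $w\ge0$ and $w_ix_i=0$ for all $i$. Hence $(Y(x)-y)_iw_i=-y_iw_i\le0$ for all $i$. Since $M^T$ is a P matrix, $Y(x)=y$. This proves Part 2.

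Identity (2.5) holds whenever $\mathbf E[\|q\|^2]<\infty$, which gives the first assertion of Part 3. Up to a constant, the expected residual is $h(y)+y^T\mathbf E[q]$, where $h(y)=y^TMx-g(x)$ for $y=Y(x)$. For $y'=Y(x')$,

$$h(y')-h(y)-(Mx)^T(y'-y)=g(x)-g(x')-\nabla g(x')^T(x-x')\ge\frac\mu2\|x-x'\|^2.$$

Since $Y$ is Lipschitz continuous, $h$ is strongly convex. ∎

**Remark 3.1.** Hidden Minkowski matrices, which include the H matrices with positive diagonal, have linear objectives [15, 16], [5, Section 3.11]. So they all have unbiased residuals. By openness, the same is true of every sufficiently small perturbation of a given symmetric positive definite matrix.

**Remark 3.2.** Several tools in this section have precedents. The relation $z\in T(x)$ is a revealed preference relation in the sense of [14]. Certificates resemble the convex set used by Dupuis and Ishii [6] for the Skorokhod problem, where a duality with the transposed data is also known [7]. Our condition is imposed on the nonnegative orthant only. Bounded variation of unconstrained matrix products is studied in [20]. Gluing local functions by a smoothed maximum is the method of Richberg's approximation theorem [17].

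## 4 Matrices of order three and examples

Let $g$ be a polyhedral objective. For $i\ne j$ we have $(M_{ij}^+/M_{ii})e_i\in T(e_j)$, and so $M_{ij}^+\,g(e_i)<M_{ii}\,g(e_j)$. Multiplying these inequalities shows that a hidden symmetric matrix satisfies

$$M_{i_1i_2}^+M_{i_2i_3}^+\cdots M_{i_ki_1}^+<M_{i_1i_1}M_{i_2i_2}\cdots M_{i_ki_k} \tag{4.1}$$

for all distinct indices $i_1,\dots,i_k$ with $k\ge2$. Cyclic behavior of P matrix problems is known to obstruct pivoting methods and descriptions by an abstract objective function [11, 19]. We now prove that, up to order three, the cycles in (4.1) are the only obstruction to an unbiased residual.

**Theorem 4.1** *Every P matrix of order one or two has an unbiased residual. A P matrix of order three has one if and only if*

$$\max\{M_{12}^+M_{23}^+M_{31}^+,\ M_{13}^+M_{32}^+M_{21}^+\}<M_{11}M_{22}M_{33}. \tag{4.2}$$

**Proof:** Necessity is (4.1). For sufficiency we construct a polyhedral objective.

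Let $C_S$ be the matrix whose $i$th row is that of $M$ for $i\in S$, and that of the identity otherwise. Then $\det C_S>0$. Call $p$ *good for $S$* if $C_S^{-T}p>0$. If $x\ge0$, $z\in T(x)$ and $S=\operatorname{supp}z$, then $C_S(x-z)\ge0$. Hence, for $z\ne x$,

$$p\text{ is good for }\operatorname{supp}z\quad\Longrightarrow\quad p^Tz<p^Tx. \tag{4.3}$$

For each $j$, let $K$ be the complement of $\{j\}$, and define the $j$th column of a matrix $X$ by $X_{jj}=1$ and $X_{Kj}=-s(M_{KK},-M_{Kj})$. With $W=MX$, we have

$$X_{ij}\le0,\quad W_{ij}\le0,\quad X_{ij}W_{ij}=0\qquad\text{for }i\ne j.$$

The P property, applied to $Xe_j$, gives $W_{jj}>0$. The matrix $A_S=C_SX$ takes its rows in $S$ from $W$ and its other rows from $X$. So it has a positive diagonal and nonpositive off-diagonal entries, and $\det A_S$ has the sign of $\det X$.

*Case 1: $\det X>0$.* A matrix $A=(a_{ij})$ of order three with this sign pattern satisfies $\det A\le a_{ii}(a_{jj}a_{kk}-a_{jk}a_{kj})$ for distinct $i,j,k$. The first row of its adjugate is

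$$(a_{22}a_{33}-a_{23}a_{32},\ \ a_{13}a_{32}-a_{12}a_{33},\ \ a_{12}a_{23}-a_{13}a_{22}), \tag{4.4}$$

and the other rows are analogous. Hence $\det A_S>0$ implies $A_S^{-1}\ge0$. The same is clear for smaller orders. The vector $p=X^{-T}(1,\dots,1)^T$ is therefore good for every $S$, and $p^Tx$ is an objective. For $n\le2$, some $A_S$ is triangular, so this case always occurs.

*Case 2: $n=3$ and $\det X\le0$.* Suppose that row $i$ of $X$ or of $W$ had no nonzero off-diagonal entry. Let $j,k$ be the other indices. We could choose $S$ so that $A_S$ contains this row and has a zero in position $(j,k)$. Then $A_S$ would be triangular after reordering, contrary to $\det A_S\le0$. Since $X_{ij}W_{ij}=0$, each row of $X$ and of $W$ thus has exactly one nonzero off-diagonal entry. Let $\pi(i)$ be its column in row $i$ of $X$.

If $\pi$ is a 3-cycle, then $W_{i\pi(i)}=0$ gives $M_{i\pi(i)}/M_{ii}=-X_{i\pi(i)}>0$. So $\det X=1-\prod_iM_{i\pi(i)}/M_{ii}>0$ by (4.2), a contradiction. After renumbering, we may therefore assume that $\pi(2)=3$ and $\pi(3)=2$. Then

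$$X_{23},X_{32}<0,\qquad X_{21}=X_{31}=W_{23}=W_{32}=0.$$

Let $p^0$ be the transpose of the first row of the adjugate of $X$. By (4.4), $p^0_1=\det X\le0$ and $p^0_2,p^0_3>0$. Exactly one of $X_{12},X_{13}$ is nonzero, so $Xe_2$ and $Xe_3$ are linearly independent. Choose $p^1$ with $(p^1)^TXe_2=(p^1)^TXe_3=1$.

Let $S\not\subseteq\{1\}$ and $A=A_S$. Since $\operatorname{adj}A=\operatorname{adj}X\operatorname{adj}C_S$, the vector $C_S^{-T}p^0$ is a positive multiple of (4.4). Its first component is positive, because $a_{23}a_{32}=0$. For $k=2,3$, its $k$th component is nonnegative. As one of $a_{12},a_{13}$ is nonzero, this component vanishes only if $Ae_k=a_{kk}e_k$. In that case $C_S^{-1}e_k=Xe_k/a_{kk}$, and so $(C_S^{-T}p^1)_k=1/a_{kk}>0$. Thus, for all small $\delta>0$, the vector $p=p^0+\delta p^1$ is good for every $S\not\subseteq\{1\}$.

By Case 1, the matrix $M/\{1\}$ has a vector $\hat p$ that is good for all subsets of $\{2,3\}$. Put $p'=\kappa M^Te_1+(0,\hat p^T)^T$, and let $1\in S$. Then $C_S^{-T}M^Te_1=e_1$. Moreover, the Schur complement $C_S/\{1\}$ is the matrix $C_{S\setminus\{1\}}$ formed from $M/\{1\}$. Hence the last two components of $C_S^{-T}p'$ are positive. For large $\kappa>0$ the first is positive too. So $p'$ is good for every $S$ containing 1, and $p'_1>0$.

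Multiply $p'$ by a small positive number, and then take $\delta$ small, so that

$$p_1<p'_1,\qquad p_k>\max(p'_k,0)\quad(k=2,3).$$

Put $g(x)=\max(p^Tx,p'^Tx)$, and let $z\ge0$ be nonzero. If $z_1=0$, then $g(z)=p^Tz$. If $\operatorname{supp}z=\{1\}$, then $g(z)=p'^Tz$. In all other cases both vectors are good for $\operatorname{supp}z$. So (4.3) gives (3.1) for $z\ne0$.

It remains to treat $z=0$. For nonzero $x\ge0$, choose $i$ with $(Mx)_i>0$. Then $te_i\in T(x)$ for small $t>0$, and $g(x)\ge g(te_i)>0=g(0)$. ∎

For the matrix (1.4), condition (4.2) reads $|a|^3<1$, which proves the claim in Example 1. For $|a|\ge1$, the LCP is strongly monotone, and yet every residual fails to give the EV solution for some finitely supported distribution of $q$.

**Example 2.** The matrix

$$M=\begin{pmatrix}3&-2&2\\-6&7&2\\-2&2&1\end{pmatrix}$$

has principal minors $3,7,1$; $9,7,3$; and $9$. Both products on the left of (4.2) vanish, so $M$ is hidden symmetric. No positive diagonal scaling makes it symmetric, since $M_{13}M_{31}<0$. It also has no linear objective $p^Tx$. Indeed, $2e_3\in T(e_2)$ and $2e_1+2e_2\in T(e_3)$, so (3.1) would require $p>0$ and $p_2>2p_3>4p_1+4p_2$. Thus the class is strictly larger than the union of the diagonally symmetrizable P matrices and the hidden Minkowski matrices.

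**Example 3.** The admissible size of the perturbation in Remark 3.1 is not uniform in $n$. Given $\varepsilon>0$, choose $n\ge3$ with $\tan(\pi/n)<\varepsilon$. For $\delta>0$, let $M=H+K$, where

$$H=\delta I+\Big(\cos\frac{2\pi(j-k)}n\Big)_{j,k},\qquad K=\varepsilon\Big(\sin\frac{2\pi(j-k)}n\Big)_{j,k}.$$

Then $H$ is symmetric positive definite, $K$ is skew-symmetric, and

$$|u^TKv|\le\varepsilon(u^THu)^{1/2}(v^THv)^{1/2}\qquad\text{for all }u,v\in R^n.$$

For small $\delta$, with indices taken modulo $n$,

$$M_{j+1,j}=\cos(2\pi/n)+\varepsilon\sin(2\pi/n)>1+\delta=M_{jj}.$$

So (4.1) fails, and $M$ has no unbiased residual.

## 5 Concluding remarks

For a fixed P matrix, the EV method is an ERM method exactly when the matrix is hidden symmetric. Within this class, the choice between the two methods is a choice of residual, although no NCP function gives an unbiased residual unless the matrix is diagonal. Outside the class, no residual reconciles the two methods for all distributions.

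Theorem 3.1 holds in every dimension, but for $n\ge4$ it does not give a finite decision procedure. Membership always has a finite certificate, and we have no bound on its size. We also do not know whether, for $n\ge4$, the absence of nontrivial cycles of the relation $z\in T(x)$ is sufficient for hidden symmetry.
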